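\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bhv}{\mathbb{T}_N}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{An Elementary Proof of the Split Criterion\\ for Fr\'echet Means of Phylogenetic Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\tableofcontents

\begin{abstract}
The Fr\'echet mean summarizes a distribution on Billera-Holmes-Vogtmann tree space by a single tree, but it is hard to tell which splits that tree has.
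Lammers, Nye and Huckemann found a sufficient condition: if all splits of a tree belong to the mean, and growing a further split from that tree decreases the Fr\'echet function to first order, then the further split belongs to the mean as well.
Their proof treats three ranges of an angle separately, and it relies on nonpositive curvature and on the structure of the space of directions.
We prove the full theorem directly from the definition of the metric.
The proof consists of one inequality, obtained by replacing some coordinates of a path by a motion along a line, and one inclusion between sets of splits.
\end{abstract}

\section{Introduction}

The tree space $\bhv$ of \citet{bhv}, or BHV space, is made of Euclidean orthants, one for each topology of a rooted tree with $N$ labelled leaves. Distance is measured along paths through these orthants. For a Borel probability distribution $P$ on $\bhv$ with finite second moment, written $P\in\mathcal{P}^2(\bhv)$, the \emph{Fr\'echet mean} $\mu$ is the minimizer of
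\[
  F_P(T)=\frac12\int_{\bhv} d^2(T,X)\diff P(X)\,,\qquad T\in\bhv\,.
\]
It exists and is unique because $\bhv$ is a Hadamard space \citep{bhv,sturm}.

Iterative algorithms approximate $\mu$ in distance \citep{sturm,bacak,miller}, but a tree close to $\mu$ may have splits that $\mu$ lacks. One therefore looks for conditions that certify a split. \citet[Lemma 5.1]{miller} showed that a split common to all trees of a sample is in the sample mean. \citet{anaya} showed that it is enough for the total length of the split to exceed the total length of the splits incompatible with it. The main result of \citet[Theorem 3.1]{lnh} sharpens this condition, extends it to distributions, and allows splits already certified to be used in certifying others. It underlies their algorithm for finding splits of the sample mean and their tests for splits of the population mean.

We give a simpler proof of that result, stated below as Theorem~\ref{thm:main}. The original proof, which is the only one we know of, has three cases, according to whether an Alexandrov angle equals $\pi/2$, equals $\pi$, or lies in between. Each case uses convexity of $F_P$, and hence the curvature of $\bhv$. Two of them also use a limit onto the boundary of a stratum, together with the fact that perpendicular derivatives of $F_P$ are constant along a stratum. That fact is taken from \citet[Corollary 1]{types}, where it is derived from the first variation formula and a decomposition of the space of directions as a spherical join. Our proof needs none of these tools and no description of geodesics. Their place is taken by Lemma~\ref{lem:compare}, which uses only the Pythagorean theorem and the Cauchy-Schwarz inequality.

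Two ideas come from earlier work. The first is to delete from $\mu$ the splits incompatible with the split in question, find the sign of the derivative at the resulting tree, and carry that sign back to the given tree. This is the plan of the third case in \citet[Appendix A.2]{lnh}. The second is to give the split a positive sign and its competitors a negative sign. This is the folding map of \citet{openbook} for open books; see \citet{blo} and, recently, \citet{jaffe} for its use at strata of codimension one in $\bhv$. Our contribution is the comparison of paths in Lemma~\ref{lem:compare} and the short deduction of the theorem from it.

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:result} states the theorem and the lemma, and Section~\ref{sec:discussion} comments on the scope of the argument. The proofs, which invoke no result from the literature on tree spaces, are in Appendix~\ref{sec:proofs}.

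\section{The BHV Tree Space}
\label{sec:setting}

\subsection{Trees, Splits and Notation}

Let $N\geq3$. A \emph{split} is a partition of $\{0,1,\ldots,N\}$ into two parts with at least two elements each, and $\cS$ is the set of all splits. Two splits are \emph{compatible} if some part of one is disjoint from some part of the other. In particular, every split is compatible with itself.

\begin{definition}
A \emph{tree} is a vector $X=(\lvert x\rvert_X)_{x\in\cS}\in[0,\infty)^{\cS}$ whose support $E(X)$ consists of pairwise compatible splits. The set of all trees is $\bhv$, and the zero vector is the \emph{star tree} $\star$.
\begin{enumerate}
  \item $C(s)$ is the set of splits compatible with the split $s$, and $C(T)$ is the set of splits compatible with every split in $E(T)$. Thus $C(\star)=\cS$.
  \item For $A\subseteq\cS$, the tree $X_A$ arises from $X$ by setting all coordinates outside $A$ to zero.
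  \item A split is identified with its coordinate unit vector, and $\lVert\cdot\rVert$ is the Euclidean norm.
  \item A \emph{closed orthant} is a set $\{X\in\bhv: E(X)\subseteq A\}$, where the splits in $A$ are pairwise compatible.
\end{enumerate}
\end{definition}

\subsection{Paths, Distances and Directional Derivatives}

A \emph{path} is a continuous map $\gamma:[0,1]\to\bhv$ made of finitely many affine pieces. Each piece lies in a closed orthant, namely the one given by the splits of its midpoint. The BHV distance $d(X,X')$ is the infimum of the lengths $\int_0^1\lVert\dot\gamma\rVert\diff t$ of paths from $X$ to $X'$. By the Cauchy-Schwarz inequality, every path satisfies
\begin{equation}\label{eq:energy}
  d^2\big(\gamma(0),\gamma(1)\big)\leq\int_0^1\lVert\dot\gamma\rVert^2\diff t\,.
\end{equation}
The right-hand side is the \emph{energy} of $\gamma$. Unlike the length, it is a sum over the coordinates.

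For $s\in C(T)\setminus E(T)$, let $\sigma_s$ be the direction at $T$ of the ray $\lambda\mapsto T+\lambda s$, and let
\[
  \nabla_{\sigma_s}F_P(T)=\lim_{\lambda\searrow0}\frac{F_P(T+\lambda s)-F_P(T)}{\lambda}\,.
\]
For $X\neq T$, the Alexandrov angle at $T$ between this ray and the geodesic to $X$ is written $\angle_T(X,\sigma_s)$. We only have to evaluate it when $X$ and the ray lie in one closed orthant. There $d$ is the Euclidean distance, so it is the Euclidean angle between $X-T$ and $s$.

\subsection{The Folded Length of a Split}

A split $s$ is fixed from now on.

\begin{definition}\label{def:fold}
Let $T\in\bhv$ with $s\in C(T)\setminus E(T)$. The \emph{competitors} of $s$ at $T$ are the splits in
\[
  I(T)=C(T)\setminus C(s)\,.
\]
The \emph{folded length} of $s$ in a tree $X$, and its expectation under $P\in\mathcal{P}^2(\bhv)$, are
\[
  h_T(X)=\lvert s\rvert_X-\lVert X_{I(T)}\rVert
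  \qquad\text{and}\qquad
  m_T=\int_{\bhv}h_T(X)\diff P(X)\,.
\]
\end{definition}

No tree contains both $s$ and a competitor, so at most one of the two terms of $h_T(X)$ is nonzero. The integral is finite since $\lvert h_T(X)\rvert\leq\lVert X\rVert=d(\star,X)$.

\section{Splits of the Fr\'echet Mean}
\label{sec:result}

We state the criterion first, and then the inequality from which it follows.

\subsection{The Split Criterion}

Assertions (i) and (ii) below are Theorem 3.1 of \citet{lnh}.

\begin{theorem}\label{thm:main}
Let $N\geq3$, let $P\in\mathcal{P}^2(\bhv)$ have Fr\'echet mean $\mu$, and let $T\in\bhv$ and $s\in C(T)\setminus E(T)$. Then
\begin{equation}\label{eq:derivative}
  \nabla_{\sigma_s}F_P(T)=-m_T\,.
\end{equation}
If moreover $E(T)\subseteq E(\mu)$, then:
\begin{itemize}
  \item[(i)] $\mu\neq T$ and $\angle_T(\mu,\sigma_s)\geq\pi/2$ imply $\nabla_{\sigma_s}F_P(T)\geq0$;
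  \item[(ii)] $\nabla_{\sigma_s}F_P(T)<0$ implies $s\in E(\mu)$.
\end{itemize}
\end{theorem}

\begin{remark}
1) The tree $T$ may lie in any stratum, including $\{\star\}$. Nothing is lost in (ii) by excluding $s\in E(T)$, since such splits are in $E(\mu)$ by hypothesis.

2) We prove \eqref{eq:derivative} but do not claim it as new. Directional derivatives of $F_P$ are expressed through the combinatorics of geodesics by \citet{skwerer} and \citet{bardenle}. For samples and $T=\star$, the formula appears in \citet[Appendix A.3]{lnh}.
\end{remark}

For an empirical distribution, \eqref{eq:derivative} and (ii) read as follows. The case $T=\star$ is Corollary 3.3 of \citet{lnh}.

\begin{corollary}
Let $\cT\subset\bhv$ be a finite sample with Fr\'echet mean $\hat\mu$, let $E(T)\subseteq E(\hat\mu)$, and let $s\in C(T)\setminus E(T)$. Then $s\in E(\hat\mu)$ whenever
\[
  \sum_{X\in\cT}\sqrt{\sum_{x\in C(T)\setminus C(s)}\lvert x\rvert_X^2}\;<\;\sum_{X\in\cT}\lvert s\rvert_X\,.
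\]
\end{corollary}

\subsection{A Comparison Inequality}

Think of growing $s$ from $T$ as moving to the right on a line, and of growing competitors as moving to the left. On the real line, the Fr\'echet function of a distribution with expectation $m$ is $y\mapsto y^2/2-ym$, up to a constant. Moving from $y$ to $\eps$ therefore raises it by at most $(y-\eps)m+\eps^2/2$. The same bound holds in tree space, with another constant in front of $\eps^2$.

\begin{lemma}\label{lem:compare}
Let $P\in\mathcal{P}^2(\bhv)$, $T\in\bhv$ and $s\in C(T)\setminus E(T)$. Let $Y$ be a tree with $E(Y)\subseteq I(T)\cup\{s\}$, and put $y=h_T(Y)$. Then there is a constant $0<c<\infty$ such that
\[
  F_P(T+\eps s)-F_P(T+Y)\leq(y-\eps)\,m_T+c\,\eps^2\qquad\text{for all }\eps\geq0\,.
\]
\end{lemma}

Here $T+Y$ is a tree because $E(Y)\subseteq C(T)$. The tree $Y$ need not be small. This lets us compare the mean directly with a tree containing $s$, whether or not $s$ is compatible with the mean.

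\section{Discussion}
\label{sec:discussion}

The proof explains why a derivative taken far from the mean says something about the mean. A split of a data tree counts against $s$ at $T$ only if it is compatible with $T$. Adding splits to $T$ thus removes competitors of $s$ and does not change what counts in its favour. If $s$ outweighs its competitors at $T$, it still does so after all splits of $\mu$ compatible with $s$ have been added, and Lemma~\ref{lem:compare} then shows that $\mu$ cannot omit $s$.

The argument uses only that compatibility is a reflexive and symmetric relation on a finite set. It therefore applies unchanged to the orthant space built on the cliques of any finite graph. A finite first moment is also enough if the integrand of $F_P$ is replaced, as usual, by $d^2(T,X)-d^2(\star,X)$, because the right-hand side of \eqref{eq:pointwise} below grows at most linearly in $\lVert X\rVert$.

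\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

Lemma~\ref{lem:compare}, applied with $(Y,\eps)=(\lambda s,0)$ and with $(Y,\eps)=(\star,\lambda)$, gives
\[
  -\lambda m_T\;\leq\;F_P(T+\lambda s)-F_P(T)\;\leq\;-\lambda m_T+c\lambda^2\qquad\text{for all }\lambda>0\,,
\]
where $c$ is the constant for $Y=\star$. This proves \eqref{eq:derivative}.

(ii): Suppose $s\notin E(\mu)$, and write $\mu=R+Y$ with $R=\mu_{C(s)}$. Then $s\in C(R)\setminus E(R)$ and $E(Y)\subseteq I(R)$, so $h_R(Y)=-\lVert Y\rVert$. Since $\mu$ minimizes $F_P$, Lemma~\ref{lem:compare} at $R$ gives a constant $c'>0$ with
\[
  0\leq F_P(R+\eps s)-F_P(\mu)\leq-(\lVert Y\rVert+\eps)\,m_R+c'\eps^2\qquad\text{for all }\eps>0\,.
\]
Hence $m_R\leq c'\eps$ for all $\eps>0$, that is, $m_R\leq0$. Now $E(T)\subseteq E(\mu)\cap C(s)=E(R)$, so $I(R)\subseteq I(T)$ and $h_T\leq h_R$. Therefore $\nabla_{\sigma_s}F_P(T)=-m_T\geq-m_R\geq0$.

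(i): If $\nabla_{\sigma_s}F_P(T)<0$, then $s\in E(\mu)$ by (ii). So $\mu$ and the ray $T+\lambda s$ lie in one closed orthant, and $\cos\angle_T(\mu,\sigma_s)=\lvert s\rvert_\mu/\lVert\mu-T\rVert>0$. The angle is thus less than $\pi/2$. \qed

\subsection{Proof of Lemma \ref{lem:compare}}

Write $I=I(T)$, $J=I\cup\{s\}$ and $K=\cS\setminus J$, and note that $J\subseteq C(T)\setminus E(T)$. Choose $r>0$ with $\lvert x\rvert_T\geq r$ for all $x\in E(T)$. Fix $X\in\bhv$ and put $h=h_T(X)$.

Setting coordinates to zero does not lengthen a path. Hence $d(T+Y,X)$ is the infimum of the lengths of those paths from $T+Y$ to $X$ that have constant speed and use only splits in $E(T+Y)\cup E(X)$. Let $\gamma$ be such a path, of length $L$. We keep its coordinates in $K$ and replace those in $J$.

\medskip\noindent\textbf{The new path.}
Write $a^\pm=\max(\pm a,0)$, and set
\[
  \delta=\frac{r}{r+L}\,,\qquad
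  \psi(t)=th+\eps\Big(1-\frac t\delta\Big)^{+},\qquad
  \eta(t)=\psi(t)^+\,s+\psi(t)^-\,\frac{X_I}{\lVert X_I\rVert}\,.
\]
If $X_I=0$, then $\psi\geq0$ and the last term is omitted. We have $\eta(0)=\eps s$ and $\eta(1)=X_J$, so $\gamma_K+\eta$ is piecewise affine and runs from $T+\eps s$ to $X$.

We check that it stays in $\bhv$. Both $\gamma(t)_K$ and $\eta(t)$ are trees, so it suffices that each split of $\eta(t)$ is compatible with the splits of $\gamma(t)_K$. The latter lie in $E(T)\cup E(X)$, and are therefore compatible with every split in $J\cap E(X)$. The only other split that can occur in $\eta(t)$ is $s$, when $s\notin E(X)$. In that event $h\leq0<\psi(t)$, so $t<\delta$ and $\lVert\gamma(t)-\gamma(0)\rVert\leq L\delta<r$. Thus $\gamma(t)$ still has all splits of $T$, and the splits of $\gamma(t)_K$ lie in $C(T)\setminus I\subseteq C(s)$, as required.

\medskip\noindent\textbf{Its energy.}
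On each closed orthant, $h_T(Z)=\pm\lVert Z_J\rVert$ with a fixed sign. So along each affine piece of $\gamma$, the function $h_T$ changes by at most the length of the corresponding piece of $\gamma_J$. As $h_T$ goes from $y$ to $h$ along $\gamma$,
\[
  (h-y)^2\leq\Big(\int_0^1\lVert\dot\gamma_J\rVert\diff t\Big)^2\leq\int_0^1\lVert\dot\gamma_J\rVert^2\diff t
  =L^2-\int_0^1\lVert\dot\gamma_K\rVert^2\diff t\,.
\]
The new coordinates have energy
\[
  \int_0^1\lVert\dot\eta\rVert^2\diff t=\int_0^1\dot\psi^2\diff t=h^2-2\eps h+\frac{\eps^2}{\delta}\,.
\]
Applying \eqref{eq:energy} to $\gamma_K+\eta$ now gives
\[
  d^2(T+\eps s,X)\leq L^2-(h-y)^2+h^2-2\eps h+\frac{\eps^2}{\delta}
  \leq L^2+2(y-\eps)h+\eps^2\Big(1+\frac Lr\Big)\,.
\]
Letting $L$ tend to $d(T+Y,X)$, we obtain
\begin{equation}\label{eq:pointwise}
  d^2(T+\eps s,X)-d^2(T+Y,X)\leq2(y-\eps)\,h_T(X)+\eps^2\Big(1+\frac{d(T+Y,X)}{r}\Big)\,.
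\end{equation}
Integrating over $X$ and dividing by two proves the lemma, with
$c=\frac12+\frac1{2r}\int_{\bhv} d(T+Y,X)\diff P(X)$. \qed

\end{document}
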